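# The Laws of Stable Variable Importance across Multi-source Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable variable importance, introduced by Wang, Si, Guo and Liu, is the largest predictive gain that one shared exposure effect can guarantee in every source, with each source making its own adjustment for other covariates. In a single population, the importances of different exposure and adjustment sets are tied together by a chain rule. We determine what replaces this rule when there are several sources. For squared loss and a common covariate distribution, a list of $k$ importances is attainable, up to closure, exactly when it is the diagonal of a $k\times k$ positive semidefinite matrix obeying two families of linear constraints. With three or more covariates, no finite set of linear inequalities describes these lists. Under covariate shift, however slight, this structure disappears: two sources realize every list that is nonnegative and nondecreasing in the exposure set. In particular, a group can have zero importance while one of its members is important. A sharp arcsine inequality bounds such reversals in terms of the density ratio. For logistic loss, the structure is absent even without covariate shift.

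**Keywords:** Stable variable importance; Maximin effect; Chain rule; Covariate shift; Semidefinite programming.

## 1 Introduction

### 1.1 Background and motivation

Leave-out-covariates (LOCO) analysis measures the importance of $X_A$ given $X_B$ by the gain in optimal predictive reward when $X_A$ is added to $X_B$. In one population this gain is an increment of a nondecreasing set function, so it obeys the chain rule

$$I(A\cup A'\mid B)=I(A\mid B)+I(A'\mid A\cup B).\tag{1}$$

Much routine reasoning rests on (1). A group is at least as important as any member given the others, so an unimportant group need not be examined further. Variables that can be removed one after another can be removed together.

Wang et al. (2024) extended LOCO to heterogeneous sources. Their measure $I^*$, called MIMAL, maximizes the worst-case reward of a shared exposure effect combined with source-specific adjustments. They develop inference for one importance at a time. Their air pollution study, like most applications, then compares several importances, including that of a group.

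Such comparisons can behave unexpectedly. Take two sources $D=\pm1$, in which $X_1,X_2$ are uniform signs with correlation $\epsilon D$, and let

$$Y=\epsilon X_2-DX_1.$$

The stable importance of $X_2$ given $X_1$ is $\epsilon^2\operatorname{Var}(Y)$, which is 81% of the variance when $\epsilon=0.9$. The stable importance of the pair $(X_1,X_2)$ is zero. This leads to the question of the paper: **which collections of stable importances can occur together?**

### 1.2 Related works

**Attainable importances in one population.** Importances defined by differences of predictive power are studied by Covert et al. (2020) and Williamson et al. (2023). The closest precedent for our question is Cover and Van Campenhout (1977), who showed that monotonicity is the only restriction on how feature subsets can be ordered by Bayes risk. Related realization results use secret sharing (Ito et al., 1987; Farràs et al., 2017), a tool we borrow. The corresponding question for entropies leads to non-Shannon inequalities and a non-polyhedral cone (Zhang and Yeung, 1998; Matúš, 2007). All of this work concerns one distribution, for which (1) holds.

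**Maximin effects.** Meinshausen and Bühlmann (2015) identified the maximin effect as the point of smallest norm in the convex hull of the source effects. Wang et al. (2023) extended this to general learners, and Freni et al. (2025) note that the representation fails when covariate distributions differ. These works fix the set of covariates. We know of no earlier description of how maximin rewards for different exposure and adjustment sets constrain one another.

### 1.3 Our results and contributions

Call the collection of all stable importances a *table*. Every table is nonnegative and nondecreasing in the exposure set. We identify all further scale-invariant constraints, up to closure, for the squared and logistic losses.

| | Common covariate distribution | Covariate shift of any size |
|---|---|---|
| Squared loss | An explicit semidefinite system (Theorem 1) | None, even for two sources (Theorem 2) |
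| Logistic loss | None (Theorem 4) | None, even for two sources (Theorem 2) |

In the first case, the chain rule becomes a superadditive inequality. That inequality is the only law for two covariates. With three covariates, nonlinear laws appear, and with more covariates the laws encode the Lovász number of any graph.

Theorem 3 connects the two columns for squared loss. It gives the best possible bound on the importance of a member in terms of that of its group. It also shows that a shift of size $\epsilon$ permits arbitrary tables at the scale $\epsilon^2\operatorname{Var}(Y)$ and at no larger scale.

### 1.4 Outline of the Paper

Section 2 defines the objects, and Section 3 gives three tools. Section 4 states the main results. Section 5 contains examples, and Section 6 discusses consequences and limitations. Proofs not given in the text are in the Appendix.

## 2 Setup and Framework

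Let $X=(X_1,\dots,X_p)$, where each $X_j$ takes values in a Euclidean space, and write $X_S=(X_j)_{j\in S}$. A *system* is a finite family of laws $\mathbb P^{(1)},\dots,\mathbb P^{(M)}$ of $(X,Y)$, with $Y$ square-integrable. As in Wang et al. (2024), the covariate distributions overlap.

**Assumption 1 ($\kappa$-overlap).** For some $\kappa\ge1$, $\mathbb P_X^{(m)}\le\kappa\,\mathbb P_X^{(l)}$ for all $m,l\in[M]$.

We call the case $\kappa=1$ a *common design*, and throughout we put $\epsilon=(\kappa-1)/(\kappa+1)$. The reward is either $\ell(y,u)=-(y-u)^2$ or, for $y\in\{-1,1\}$, $\ell(y,u)=yu-\log\cosh u$. The second is the logistic log-likelihood, up to a constant and a rescaling of $u$.

### 2.1 Tables of stable importances

A *contrast* is a pair $\alpha=(B,C)=(B_\alpha,C_\alpha)$ with $B\subsetneq C\subseteq[p]$. Its exposure set is $A=C\setminus B$ and its adjustment set is $B$. Define

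$$R^{(m)}_\alpha(f,g)=\mathbb E^{(m)}\ell\{Y,f(X_C)+g(X_B)\}-\sup_b\mathbb E^{(m)}\ell\{Y,b(X_B)\},$$

$$I^*(\alpha)=\sup_{f,\,g^{(1)},\dots,g^{(M)}}\ \min_{m\in[M]}R^{(m)}_\alpha(f,g^{(m)}).\tag{2}$$

All functions range over $L^2$, and functions of $X_\emptyset$ are constants. This is the nonparametric MIMAL importance. We omit the large norm bound imposed by Wang et al. (2024), which is inactive once it exceeds the norm of a maximizer.

We also write $I^*(A\mid B)$ for (2), and $I^{(m)}(\alpha)$ for the importance in source $m$ alone. Let $\mathcal M_p$ be the cone of nonnegative functions $J(B,C)$ on contrasts that are nondecreasing in $C$. Enlarging $C$ enlarges the class of $f$, so $I^*\in\mathcal M_p$ for every system.

### 2.2 Two relations between contrasts

We say that $\beta$ is *nested* in $\alpha$, written $\beta\sqsubseteq\alpha$, if $B_\alpha\subseteq B_\beta$ and $C_\beta\subseteq C_\alpha$. We say that $\beta$ *precedes* $\alpha$, written $\beta\prec\alpha$, if $C_\beta\subseteq B_\alpha$. In (1), both contrasts on the right are nested in the one on the left, and the first precedes the second.

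## 3 Method

### 3.1 Adversarial weights

For $q$ in the simplex $\Delta^M$, draw a source label $D\sim q$ and then $(X,Y)$ from source $D$. Write $\mathbb E_q$ for the expectation and $\langle\cdot,\cdot\rangle$ for the inner product under this law. For $\alpha=(B,C)$, put

$$\Lambda_\alpha(q)=\sup_{f,\,g^{(1)},\dots,g^{(M)}}\sum_mq_mR^{(m)}_\alpha(f,g^{(m)}),$$

$$\mathcal W_\alpha=\{f-\mathbb E_q(f\mid X_B,D):f\in L^2(X_C)\},\qquad s_\alpha=\mathbb E_q\{Y-\mathbb E_q(Y\mid X_B,D)\mid X_C\}.$$

**Lemma 1 (Mixture representation).**

(a) $\Lambda_\alpha$ is convex and $I^*(\alpha)=\min_q\Lambda_\alpha(q)$.

(b) For squared loss, $\Lambda_\alpha(q)=\sup_{w\in\mathcal W_\alpha}\{2\langle Y,w\rangle-\|w\|^2\}\ge\|s_\alpha\|^2$. Under a common design,

$$I^*(\alpha)=\min_{\mu\in\mathcal H}\|\Pi_\alpha\mu\|^2,\tag{3}$$

where $\mathcal H$ is the convex hull of the source regression functions and $\Pi_\alpha=\mathbb E(\cdot\mid X_C)-\mathbb E(\cdot\mid X_B)$.

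(c) If $X$ takes finitely many values and all regression functions lie in $(-1,1)$, then for either loss $\Lambda_\alpha(q)=0$ if and only if $s_\alpha=0$.

Part (a) is the duality used by Wang et al. (2024). Formula (3) is that of Meinshausen and Bühlmann (2015), with adjustment.

### 3.2 Prescribing the information in each covariate set

A *latent system* consists of one law of $(\omega,Y)$ for each source, together with bounded Euclidean statistics $T_S=T_S(\omega)$ for $S\subseteq[p]$. We require that $T_\emptyset$ be constant and that $T_S$ be a function of $T_{S'}$ whenever $S\subseteq S'$. Its table is defined by (2) with $T_S$ in place of $X_S$, and overlap refers to the laws of $\omega$. Lemma 1 also holds for latent systems, since its proof uses only the nesting of the information.

**Lemma 2 (Sharing).** Every latent system has the same table as an ordinary system with the same number of sources, overlap constant and outcome laws. If $\omega$ takes finitely many values, the covariates can be chosen to do so too.

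### 3.3 Pasting systems together

A *block* is a latent system with finitely many values of $\omega$, with $Y\in\{-1,1\}$, and with the following symmetry. There is an involution $\tau$ such that each $T_S\circ\tau$ is a function of $T_S$, and $(\tau\omega,-Y)$ has the same law as $(\omega,Y)$ in every source.

**Lemma 3 (Pasting).** Take finitely many blocks, indexed by $k$, with the same set of sources, and a probability vector $\pi$. In each source, draw $K\sim\pi$ and then $(\omega,Y)$ from block $K$. Put $T_S=(K,T_S^K)$ for $S\neq\emptyset$. Then $\Lambda_\alpha=\sum_k\pi_k\Lambda^k_\alpha$ for either loss, and $\kappa$-overlap is preserved.

## 4 Theoretical Analysis

### 4.1 Squared loss without covariate shift

For any family $\mathcal A$ of contrasts, let $\mathcal T(\mathcal A)$ be the set of $J\in\mathbb R^{\mathcal A}$ for which there are Euclidean vectors $(u_\alpha)_{\alpha\in\mathcal A}$ with $\|u_\alpha\|^2=J(\alpha)$ and

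$$\langle u_\alpha,u_\beta\rangle=0\quad\text{if }\beta\prec\alpha,\tag{O}$$

$$\langle u_\alpha,u_\beta\rangle\ge\|u_\beta\|^2\quad\text{if }\beta\sqsubseteq\alpha.\tag{N}$$

Write $\mathcal T_p$ when $\mathcal A$ contains all contrasts.

**Theorem 1.** Consider squared loss and any family $\mathcal A$.

(i) The table of every common-design system, restricted to $\mathcal A$, lies in $\mathcal T(\mathcal A)$.

(ii) For every $J\in\mathcal T(\mathcal A)$ and $\eta>0$, some common-design system with $|\mathcal A|$ sources and bounded outcome satisfies $J-\eta\le I^*\le J$ on $\mathcal A$.

(iii) $\mathcal T(\mathcal A)$ is a closed convex cone with nonempty interior, and every interior point is attained exactly.

The vector $u_\alpha$ is the optimal shared effect with the adjustment variables partialled out. Conditions (O) and (N) are linear in the Gram matrix and involve only the contrasts in $\mathcal A$. The validity of a linear inequality among $k$ stable importances is therefore a semidefinite problem of order $k$, whatever the number of covariates.

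**Corollary 1 (Laws).** Under squared loss and a common design, the following hold.

(a) If $\beta\sqsubseteq\alpha$, then $I^*(\beta)\le I^*(\alpha)$. For disjoint $A,A',B$,

$$I^*(A\cup A'\mid B)\ge I^*(A\mid B)+I^*(A'\mid A\cup B).\tag{4}$$

(b) Let $\alpha_0,\dots,\alpha_r$ have positive importances $J_0,\dots,J_r$. Suppose that one of every two consecutive contrasts is nested in the other, and that $\alpha_0\prec\alpha_r$. Then

$$\sum_{i=1}^r\arccos\sqrt{\frac{\min(J_{i-1},J_i)}{\max(J_{i-1},J_i)}}\ \ge\ \frac\pi2.\tag{5}$$

(c) A family of contrasts is the zero set of some table if and only if it is closed under passing to nested contrasts.

In the language of Pearl (1988), part (c) says that zero stable importance satisfies decomposition and weak union, and no further rule. Inequality (5) has the same geometric origin as the arcsine inequalities for quantum correlations (Landau, 1988).

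**Corollary 2 (Complexity of the laws).**

(a) For $p\le2$, nonnegativity and (4) describe $\mathcal T_p$.

(b) For $p\ge3$, the cone $\mathcal T_p$ is not polyhedral.

(c) For every graph $G$ with at least two vertices, there is a family $\mathcal A$ such that the Lovász number $\vartheta(G)$ is the maximum of a sum of entries over $\mathcal T(\mathcal A)$, subject to one entry being $1$ and certain pairs of entries being equal.

**Remark 1.** Some boundary points are not attained. Writing $12$ for $\{1,2\}$ and so on, the values $J(\emptyset,12)=J(1,123)=J(\emptyset,123)=1$ and $J(1,12)=0$ satisfy (O) and (N). In an actual system, (N) would force the first three optimal effects to be one function $u$. This function lies in the range of $\Pi_{(1,12)}$ and earns at least $1$ in every source, so $I^*(1,12)\ge1$.

### 4.2 Extension to covariate shift

**Theorem 2.** Fix either loss, any $\kappa>1$ and any nonzero $J\in\mathcal M_p$. There is a system with **two** sources, finite-valued covariates, $Y\in\{-1,1\}$ and $\kappa$-overlap such that $I^*=cJ$ for some $c>0$. For squared loss, one can take

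$$c\ \ge\ \frac{\epsilon^2}{32\,|J|},\qquad\text{where } |J|=\sum_{B\ne[p]}J(B,[p]).$$

Rescaling $Y$ then gives $I^*=J$ exactly.

Thus importances computed under different adjustment sets do not constrain one another at all. The mechanism is that changing the adjustment set changes the source-specific baselines. Covariate shift lets a shared $f$ exploit that change.

The next theorem measures the size of this effect.

**Theorem 3.** Consider squared loss and $\kappa$-overlap.

(i) If $\beta\sqsubseteq\alpha$ and $v=\max_mI^{(m)}(\alpha)>0$, then

$$\arcsin\sqrt{I^*(\beta)/v}\ \le\ \arcsin\sqrt{I^*(\alpha)/v}+\arcsin\frac{\kappa-1}{\kappa+1}.\tag{6}$$

For every $\kappa$ and every value of $I^*(\alpha)/v$ in $[0,1-\epsilon^2]$, equality is attained with two sources and two binary covariates.

(ii) If $\operatorname{Var}^{(m)}(Y)\le\sigma^2$ for all $m$, there is $J'\in\mathcal T_p$ with

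$$\max_\alpha\Big|\sqrt{I^*(\alpha)}-\sqrt{J'(\alpha)}\Big|\le(\kappa^{3/2}-1)\,\sigma.$$

By (6), a group with zero importance can contain a member of importance $\epsilon^2v$, and no more.

Now fix $J\in\mathcal M_p\setminus\mathcal T_p$. Since $\mathcal T_p$ is a closed cone, part (ii) shows that an attainable multiple $cJ$ with $\sigma\le1$ has $c=O(\epsilon^2)$ as $\kappa\downarrow1$. Theorem 2 attains this order.

### 4.3 Extension to logistic loss

**Theorem 4.** For logistic loss, every $J\in\mathcal M_p$ and every $\eta>0$, there is a **common-design** system with finite-valued covariates and a number $c>0$ such that $J\le I^*/c\le J+\eta$.

Hence a continuous homogeneous inequality holds for all logistic tables only if it holds on all of $\mathcal M_p$. The cause is related to the non-collapsibility of odds ratios (Gail et al., 1984). A source-specific adjustment changes the curvature of the reward, even when the covariate distribution stays fixed.

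## 5 Examples

All three examples use squared loss.

### 5.1 Example 1: Equality in the arcsine bound

Let $\epsilon=\sin\phi$ with $0\le\phi<\pi/2$, and let $0\le\theta\le\pi/2-\phi$. In source $D=\pm1$, let $X_1,X_2$ be uniform signs with correlation $\epsilon D$. The overlap constant is $(1+\epsilon)/(1-\epsilon)=\kappa$. Put

$$Y=\sin(\theta+\phi)\,\frac{X_2-\epsilon DX_1}{\cos\phi}-\cos(\theta+\phi)\,DX_1=\frac{\sin(\theta+\phi)X_2-\cos\theta\,DX_1}{\cos\phi}.$$

The first expression is an orthonormal expansion in each source. So for $\alpha=(\emptyset,12)$ we have $v=\operatorname{Var}(Y)=1$.

The coefficient of $X_2$ is shared, so $Y$ is predicted perfectly once each source adjusts for $X_1$. This gives $I^*(2\mid1)=\sin^2(\theta+\phi)$.

For the pair, $f=\sin\theta\,X_2$ earns $\sin^2\theta$ in both sources. At $q=(\frac12,\frac12)$ we have $\mathbb E_q(D\mid X)=\epsilon X_1X_2$, and hence $\mathbb E_q(Y\mid X)=\sin\theta\,X_2$. Both $Y$ and $X_2$ are centered in each source, so $\langle Y,w\rangle=\sin\theta\,\langle X_2,w\rangle$ for all $w\in\mathcal W_\alpha$. Lemma 1 gives $I^*(12\mid\emptyset)=\sin^2\theta$, and (6) is an equality.

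The case $\theta=0$ is the example of Section 1.1, rescaled.

### 5.2 Example 2: A nonlinear law for three covariates

Let $\mathcal A$ consist of the following contrasts, written as $A\mid B$:

$$(2\mid\emptyset)\sqsubseteq(23\mid\emptyset)\sqsupseteq(3\mid\emptyset)\sqsubseteq(13\mid\emptyset)\sqsupseteq(3\mid1)\sqsubseteq(23\mid1)\sqsupseteq(3\mid12).$$

The only other relation among them is $(2\mid\emptyset)\prec(3\mid12)$.

For positive values that respect the nesting, (5) is sufficient as well as necessary for membership in $\mathcal T(\mathcal A)$. To see this, shrink the six angles in (5) until they sum to $\pi/2$. Seven planar vectors with these successive angles and the prescribed lengths satisfy (O) and (N).

Now set $J(3\mid\emptyset)=x$ and $J(3\mid1)=y$ with $x,y\in[\frac12,1]$, and set the other five values to $1$. Inequality (5) becomes $\arccos(2x-1)+\arccos(2y-1)\ge\pi/2$, that is,

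$$(2x-1)^2+(2y-1)^2\le1.\tag{7}$$

In a single population, (1) and nonnegativity give $x+y\le1$. With several sources and a common design, the boundary is a circular arc.

### 5.3 Example 3: Nearly independent binary covariates

Lemma 2 produces strongly dependent covariates. Such dependence is unnecessary for the single-variable importances used in stepwise selection and in Shapley averages.

**Proposition 1.** Prescribe any numbers $J(j\mid B)\ge0$, for $j\in[p]$ and $B\subseteq[p]\setminus\{j\}$. There is a system on $\{-1,1\}^p$, with all covariate laws arbitrarily close to uniform, such that $I^*(j\mid B)=J(j\mid B)$ for all $j$ and $B$.

## 6 Conclusion and Discussion

Stable importances have an exact geometry under squared loss and a common design. Under covariate shift or logistic loss, monotonicity in the exposure set is the only scale-invariant constraint that survives passage to the closure.

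This matters for variable selection. Top-down testing of groups (Meinshausen, 2008) relies on a null group having null members. For squared loss this holds under a common design, and (6) gives the exact allowance needed under shift.

Similarly, suppose one wants to know whether $I^*(B,[p])=0$ for some proper subset $B$. Under squared loss and a common design, the $p$ LOCO values settle the question. Under shift, $2^p-1$ evaluations are needed in the worst case. Indeed, Theorem 2 realizes both the constant table $1$ and every table $\mathbf 1\{B\ne B_0\}$.

Evaluating all sources under one reference covariate distribution, as Wang et al. (2024) suggest for transfer learning, restores the laws of Theorem 1 for squared loss.

Our results concern population values and unrestricted function classes. Theorems 1 and 4 allow the number of sources to grow with the table. We have not characterized the tables for a fixed number of sources under a common design, or for restricted classes such as linear models.

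## Appendix: Proofs

### A.1 Proof of Lemmas 1–3

**Lemma 1.** Part (a) follows from Sion's (1958) theorem. The objective is linear in $q$ on a compact set, and it is continuous and concave in the functions.

For (b), maximizing over the $g^{(m)}$ centers $Y$ and $f$ given $(X_B,D)$, which gives the first formula. The choice $w=s_\alpha-\mathbb E_q(s_\alpha\mid X_B,D)$ has $\langle Y,w\rangle=\|s_\alpha\|^2$ and $\|w\|\le\|s_\alpha\|$, which gives the bound. Under a common design, $D$ is independent of $X$. Then $\mathcal W_\alpha$ is the range of $\Pi_\alpha$, and $\Lambda_\alpha(q)=\|\Pi_\alpha\mathbb E_q(Y\mid X)\|^2$.

For (c), evaluate the concave objective at $f=0$, with each $g^{(m)}$ equal to the optimal baseline. Its value is zero, and so is its gradient in the $g^{(m)}$. Its derivative in a direction $f$ is a positive constant times $\langle s_\alpha,f\rangle$. This point is therefore a maximizer exactly when $s_\alpha=0$. ∎

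**Lemma 2.** We use additive secret sharing. For each nonempty $S$, embed the range of $T_S$ in a torus, or in a cyclic group if it is finite. Given $(\omega,Y)$, draw shares $(Z_{S,j})_{j\in S}$ uniformly subject to $\sum_{j\in S}Z_{S,j}=T_S$, independently for different $S$. Put $X_j=(Z_{S,j})_{S\ni j}$. The same kernel is used in every source, so overlap is preserved.

Any proper subcollection of the shares of $T_S$ is uniform, whatever $\omega$ is. Thus $X_C$ determines $T_C$, and the law of $X_C$ given $(\omega,Y)$ depends only on $T_C$.

Predictors based on the $T$'s are therefore available from the $X$'s. Conversely, replace $f(X_C)$ and $g^{(m)}(X_B)$ by their conditional means given $\omega$. These are functions of $T_C$ and $T_B$, and the first does not depend on $m$. By Jensen's inequality, no expected reward decreases. The same argument applies to the baselines, so the two tables agree. ∎

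**Lemma 3.** Overlap is preserved because $\pi$ does not depend on the source. If $B\ne\emptyset$, all functions may depend on $K$, so the optimization separates over blocks.

Suppose that $B=\emptyset$. The outcome is centered in each source, so the baselines are zero. Since $\ell(-y,-u)=\ell(y,u)$, the pairs $(f,g^{(m)})$ and $(-f\circ\tau,-g^{(m)})$ earn the same rewards. By concavity their average, which has zero intercepts, earns at least as much. We may therefore set all intercepts to zero, both in each block and in the pasted system. The optimization over $f$ then separates. ∎

### A.2 Proof of Theorem 1

**(i)** Let $\mu_\alpha$ attain (3), and put $u_\alpha=\Pi_\alpha\mu_\alpha$. This is the point of smallest norm in the convex set $\Pi_\alpha\mathcal H$, so

$$\langle\mu,u_\alpha\rangle=\langle\Pi_\alpha\mu,u_\alpha\rangle\ge\|u_\alpha\|^2\quad\text{for all }\mu\in\mathcal H.$$

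If $\beta\prec\alpha$, the ranges of $\Pi_\beta$ and $\Pi_\alpha$ are orthogonal, which gives (O). If $\beta\sqsubseteq\alpha$, the first range lies in the second. Hence $\langle u_\alpha,u_\beta\rangle=\langle\mu_\alpha,u_\beta\rangle\ge\|u_\beta\|^2$, which is (N).

**(ii)** Let $(u_\alpha)$ satisfy (O) and (N). Adjoin orthonormal vectors $e_\alpha,e'_\alpha$ for $\alpha\in\mathcal A$, orthogonal to all the $u$'s, and call the resulting space $\mathbb R^N$. Define

$$\mathcal V_S=\operatorname{span}\big(\{u_\alpha,e_\alpha:C_\alpha\subseteq S\}\cup\{e'_\alpha:S\not\subseteq B_\alpha\}\big).$$

These subspaces increase with $S$, and $\mathcal V_\emptyset=\{0\}$. Let $P_S$ be the projection onto $\mathcal V_S$, and put $P_\alpha=P_{C_\alpha}-P_{B_\alpha}$. We use two facts.

1. The range of $P_\alpha$ contains $u_\alpha$, $e_\alpha$ and $e'_\alpha$. All three lie in $\mathcal V_{C_\alpha}$. They are orthogonal to $\mathcal V_{B_\alpha}$, by (O) for $u_\alpha$ and by construction for the other two.

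2. If $\beta\not\sqsubseteq\alpha$, there is $z_{\beta\alpha}\in\{e_\beta,e'_\beta\}$ with $P_\alpha z_{\beta\alpha}=0$. If $C_\beta\not\subseteq C_\alpha$, take $e_\beta$, which is orthogonal to $\mathcal V_{C_\alpha}$. Otherwise $B_\alpha\not\subseteq B_\beta$, and we take $e'_\beta\in\mathcal V_{B_\alpha}$.

Put $t=\sqrt{\eta/2}$ and choose $L$ with $Lt\ge2\max_\alpha J(\alpha)$. For each $\alpha\in\mathcal A$, define

$$\theta_\alpha=u_\alpha+L\sum_{\beta\not\sqsubseteq\alpha}z_{\beta\alpha},\qquad w_\alpha=u_\alpha+t(e_\alpha+e'_\alpha).$$

Let $\omega$ be uniform on the sphere of radius $\sqrt N$, and put $T_S=P_S\omega$. Create one source for each $\alpha$, with $Y=\langle\theta_\alpha,\omega\rangle$. By reflection symmetry, $\mathbb E(\omega\mid T_S)=P_S\omega$. Also $\mathbb E\omega\omega^\top$ is the identity. Thus (3) reads

$$I^*(\beta)=\min\big\{\|P_\beta\theta\|^2:\theta\in\operatorname{conv}\{\theta_\alpha:\alpha\in\mathcal A\}\big\}.$$

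The two facts give $P_\beta\theta_\beta=u_\beta$, so $I^*(\beta)\le J(\beta)$. For every $\alpha$,

$$\langle\theta_\alpha,w_\beta\rangle=\langle u_\alpha,u_\beta\rangle+Lt\,\mathbf 1\{\beta\not\sqsubseteq\alpha\}\ge J(\beta).$$

Here we used (N) when $\beta\sqsubseteq\alpha$, and the Cauchy–Schwarz inequality otherwise. Since $w_\beta$ lies in the range of $P_\beta$, every $\theta$ in the convex hull satisfies

$$\|P_\beta\theta\|^2\ge2\langle\theta,w_\beta\rangle-\|w_\beta\|^2\ge J(\beta)-2t^2=J(\beta)-\eta.$$

Lemma 2 turns this latent system into an ordinary one.

**(iii)** The admissible Gram matrices form a closed convex cone, and a bounded diagonal bounds the whole matrix. Hence $\mathcal T(\mathcal A)$ is a closed convex cone.

For $\beta\in\mathcal A$, the table $E_\beta(\alpha)=\mathbf 1\{\beta\sqsubseteq\alpha\}$ lies in $\mathcal T(\mathcal A)$: take $u_\alpha=E_\beta(\alpha)u$ for a unit vector $u$. Condition (N) follows from transitivity. Condition (O) holds because $\beta\sqsubseteq\gamma\prec\alpha$ together with $\beta\sqsubseteq\alpha$ would give $C_\beta\subseteq B_\beta$. The tables $E_\beta$ form a triangular basis of $\mathbb R^{\mathcal A}$, so the interior is nonempty.

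The attainable tables also form a convex cone. They can be rescaled by rescaling $Y$. To add two of them, take the two systems independent, pair their covariates, add their outcomes, and use all pairs of sources. The new set $\mathcal H$ is the Minkowski sum of the two old ones. Its two components have orthogonal images under $\Pi_\alpha$, so the minima in (3) add.

Finally, a convex subset of a Euclidean space contains the interior of its closure. ∎

### A.3 Proof of Corollaries 1 and 2

**Corollary 1.** For $\beta\sqsubseteq\alpha$, condition (N) gives

$$\|u_\alpha-u_\beta\|^2\le J(\alpha)-J(\beta).\tag{8}$$

If also $\gamma\sqsubseteq\alpha$ and $\beta\prec\gamma$, then $\|u_\alpha-u_\beta-u_\gamma\|^2\le J(\alpha)-J(\beta)-J(\gamma)$. This proves (a).

By (N), the angle between $u_\alpha$ and $u_\beta$ is at most $\arccos\sqrt{J(\beta)/J(\alpha)}$. Part (b) follows from (O) and the triangle inequality for angles.

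Necessity in (c) follows from (a). Conversely, if $\mathcal Z$ is closed under nesting, then $\sum_{\beta\notin\mathcal Z}E_\beta$ has zero set $\mathcal Z$. Theorem 1(ii) with $\eta<1$ preserves this zero set. ∎

**Corollary 2.** (a) The case $p=1$ is immediate. For $p=2$, put $T=J(\emptyset,12)$. In $L^2[0,T]$, assign to $(\emptyset,12)$, $(\emptyset,j)$ and $(j,12)$ the indicators of $[0,T]$, $[0,J(\emptyset,j)]$ and $[T-J(j,12),T]$. Then (N) holds, and (4) gives (O).

(b) Suppose that $\mathcal T_p$ were polyhedral. Its projection onto the family $\mathcal A$ of Section 5.2 would be polyhedral, hence closed, and so equal to $\mathcal T(\mathcal A)$ by Theorem 1. This contradicts (7).

(c) Use two covariates $b_i,c_i$ for each vertex $i$, and one covariate $e$ for each edge. Orient each edge as $e=(i,k)$, and take

$$\alpha_*=(\emptyset,[p]),\qquad\alpha_i=(\{b_i\},[p]\setminus\{c_i\}),$$

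$$\alpha_{e,i}=(\{e,b_i\},\{e,b_i,b_k\}),\qquad\alpha_{e,k}=(\{e,b_i,b_k\},\{e,b_i,b_k,c_i\}).$$

Apart from nesting in $\alpha_*$, the only relations between distinct contrasts are $\alpha_{e,i}\sqsubseteq\alpha_i$, $\alpha_{e,k}\sqsubseteq\alpha_k$ and $\alpha_{e,i}\prec\alpha_{e,k}$.

Impose $J(\alpha_*)=1$, and $J(\alpha_{e,j})=J(\alpha_j)$ for each endpoint $j$ of each edge $e$. By (8), $u_{\alpha_{e,j}}=u_{\alpha_j}$. The constraints then say that $u_{\alpha_i}=t_iz_i$, where the $z_i$ are unit vectors that are orthogonal for adjacent vertices, and $0\le t_i\le|\langle u_{\alpha_*},z_i\rangle|$ with the sign of $z_i$ chosen to make this inner product nonnegative. For a zero vector, take $z_i$ in a new orthogonal direction.

Thus the maximum of $\sum_iJ(\alpha_i)$ is the maximum of $\sum_i\langle u,z_i\rangle^2$ over unit vectors $u$ and such families $(z_i)$. By Theorem 5 of Lovász (1979), this maximum is $\vartheta(G)$. ∎

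### A.4 Proof of Theorems 2 and 4

**A common reduction.** Decomposing each function $J(B,\cdot)$ into its upper level sets gives

$$J(B,C)=\sum_kw_k\,\mathbf 1\{B=B_k,\ C\in\mathcal U_k\},\qquad w_k>0,\quad\sum_kw_k=|J|.\tag{9}$$

Each $\mathcal U_k$ is a nonempty upward closed family of strict supersets of $B_k$. For one term, define the level

$$\lambda(S)=\mathbf 1\{S\supseteq B_k\}+\mathbf 1\{S\supsetneq B_k\}+\mathbf 1\{S\in\mathcal U_k\}.$$

Take $\omega=(U,V,W)$, and let $T_S$ be its first $\lambda(S)$ coordinates. If $B_k=\emptyset$, level $0$ does not occur and we take $U\equiv1$.

The table of such a block is $d\{\lambda(B),\lambda(C)\}$. Here $d(i,j)$ is the stable importance of the first $j$ coordinates given the first $i$, and $d(i,i)=0$. The indicator in (9) corresponds exactly to $(i,j)=(1,3)$.

**Proof of Theorem 2.** Index the sources by $D=\pm1$. The variables $W$ and $Y$ are signs.

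*Case $B_k\ne\emptyset$.* Let $U$ be a uniform sign and $V$ be uniform on $\{0,1\}$, independent of each other and of $D$. Put

$$\mathbb E(W\mid D,U,V)=\epsilon D(1-V),\qquad\mathbb E(Y\mid D,\omega)=DUV/2.$$

This is a block with $\kappa$-overlap, where $\tau$ changes the sign of $U$. Changing the signs of both $U$ and $W$ exchanges the two sources. By convexity, every $\Lambda_\alpha$ is minimized at $q=(\frac12,\frac12)$.

At this $q$, we have $\mathbb E_q(D\mid U,V)=0$ and $\mathbb E_q(D\mid\omega)=\epsilon(1-V)W$. We apply Lemma 1(c) at each adjustment level.

- At level $0$, the residual of the regression function is $DUV/2$. Its mean given $\omega$ is zero because $V(1-V)=0$. Hence $d(0,j)=0$ for all $j$.
- At level $2$, the residual is zero. Hence $d(2,3)=0$.
- At level $1$, the residual is $DU(V-\frac12)/2$. Its mean given $(U,V)$ is zero, so $d(1,2)=0$. Its mean given $\omega$ is $-\epsilon U(1-V)W/4$, so $d(1,3)>0$.

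For squared loss, Lemma 1(b) gives $d(1,3)\ge\epsilon^2/32$.

*Case $B_k=\emptyset$.* Let $V$ be a uniform sign independent of $D$, and put

$$\mathbb E(W\mid D,V)=\epsilon D,\qquad\mathbb E(Y\mid D,\omega)=DV/2.$$

Here $\tau$ changes the sign of $V$, and changing the signs of $V$ and $W$ exchanges the sources. Again $q=(\frac12,\frac12)$ is optimal and $d(2,3)=0$. At level $1$, the residual $DV/2$ has mean zero given $V$ and mean $\epsilon VW/2$ given $\omega$. So $d(1,2)=0<d(1,3)$, and $d(1,3)\ge\epsilon^2/4$ for squared loss.

Let $d_k$ be the value of $d(1,3)$ in block $k$. Paste the blocks with

$$\pi_k=cw_k/d_k,\qquad c=\Big(\sum_kw_k/d_k\Big)^{-1}.\tag{10}$$

The same $q$ is optimal in every block. Lemma 3 and (9) therefore give $I^*=cJ$. For squared loss, $c\ge\epsilon^2/(32|J|)$. Lemma 2 completes the proof. ∎

**Proof of Theorem 4.** The case $J=0$ is trivial. Otherwise, fix $0<\delta<\frac12$. Let $U,V,W$ be independent uniform signs. Use four sources, indexed by a sign $a$ and a choice $Z\in\{V,W\}$, with

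$$\mathbb E(Y\mid\omega)=(1-2\delta)aU+\delta Z.$$

When $B_k=\emptyset$, take $U\equiv1$ and use $\frac12$ in place of $\delta$. In both cases this is a block, where $\tau$ changes the signs of all nonconstant coordinates.

Stable importance is at most the importance in any one source. A source with $Z=W$ therefore gives $d(1,2)=0$, and a source with $Z=V$ gives $d(2,3)=0$.

For level $0$, mix the two sources with $Z=V$ equally. The mixture has regression function $\delta V$, and the intercepts can be set to zero as in Lemma 3. Hence

$$d(0,j)\le\sup_u(\delta u-\log\cosh u)=\tfrac{1+\delta}2\log(1+\delta)+\tfrac{1-\delta}2\log(1-\delta)\le\delta^2.$$

At level $1$, the baseline $b$ satisfies $\tanh b=(1-2\delta)aU$, so $\cosh^{-2}b\le4\delta$. Take $g^{(m)}=b$ and $f=(V+W)/8$. The identity $\cosh(b+x)\cosh(b-x)=\cosh^2b+\sinh^2x$ shows that the reward in every source is

$$\frac\delta8-\frac14\log\Big\{1+\frac{\sinh^2(1/4)}{\cosh^2b}\Big\}\ge\delta\Big\{\frac18-\sinh^2(1/4)\Big\}>\frac\delta{20}.$$

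Thus the table of block $k$, divided by $d_k=d(1,3)$, exceeds the indicator in (9) by an amount in $[0,20\delta]$. The excess is zero when $B_k=\emptyset$.

Index the sources of the full system by the product of the blocks' source sets, with block $k$ responding only to coordinate $k$. Then $\Lambda^k_\alpha(q)$ depends only on the $k$th marginal of $q$. These marginals can be chosen freely, so the minima add.

Pasting with (10) gives $J\le I^*/c\le J+20\delta|J|$. Choose $\delta$ small and apply Lemma 2. ∎

### A.5 Proof of Theorem 3

We first prove a conditional form of the contraction bound of Birkhoff (1957) and Hopf (1963). The same constant appears in local differential privacy (Asoodeh and Zhang, 2024).

**Lemma 4.** Under $\kappa$-overlap, if $f=f(X)$ satisfies $\mathbb E_q(f\mid X_B)=0$, then $\|\mathbb E_q(f\mid X_B,D)\|\le\epsilon\|f\|$.

*Proof.* The case $\kappa=1$ is immediate, so let $\kappa>1$. Suppose that the likelihood ratio of two probability laws lies in $[a,\kappa^2a]$. Bounding $(x-1)_+$ by its chord on this interval shows that their total variation distance is at most

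$$\frac{(1-a)(\kappa^2a-1)}{(\kappa^2-1)a}\le\frac{(\kappa-1)^2}{\kappa^2-1}=\epsilon.$$

Discard the sources with $q_m=0$, and condition throughout on a value of $X_B$. The source densities satisfy $p_m(x)p_l(x')\le\kappa^2p_l(x)p_m(x')$. So the bound above applies to any two conditional laws of $D$ given $X$, and to any two conditional laws of $X$ given $D$.

Consequently the operator $F\psi=\mathbb E_q\{\psi(D)\mid X\}$ and its adjoint each contract oscillations by the factor $\epsilon$. Every eigenvalue of the self-adjoint operator $F^*F$ on centered functions of $D$ is therefore at most $\epsilon^2$. Hence $F^*$ has norm at most $\epsilon$ on centered functions. Integrating the squared inequality over $X_B$ proves the lemma. ∎

**(i)** Let $q$ minimize $\Lambda_\alpha$, and put

$$r=\mathbb E_q(Y\mid X_{C_\alpha},D)-\mathbb E_q(Y\mid X_{B_\alpha},D).$$

Then $\|r\|^2=\sum_mq_mI^{(m)}(\alpha)\le v$, and $\langle Y,w\rangle=\langle r,w\rangle$ for all $w\in\mathcal W_\alpha\cup\mathcal W_\beta$. Extend $r/\sqrt v$ to a unit vector $\hat r$ by adding a new orthogonal coordinate.

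If $\mathcal W_\beta=\{0\}$, there is nothing to prove. Otherwise take a unit vector $w=f-\mathbb E_q(f\mid X_{B_\beta},D)$ in $\mathcal W_\beta$. Subtracting a function of $X_{B_\beta}$ from $f$ does not change $w$, so we may assume $\mathbb E_q(f\mid X_{B_\beta})=0$. Lemma 4 gives $\|f\|^2\le1+\epsilon^2\|f\|^2$.

The vector $w'=f-\mathbb E_q(f\mid X_{B_\alpha},D)$ lies in $\mathcal W_\alpha$. The difference $w'-w$ is a function of $(X_{B_\beta},D)$, so $\langle w,w'\rangle=1$. Also $\|w'\|\le\|f\|\le(1-\epsilon^2)^{-1/2}$. Hence $\angle(w,w')\le\arcsin\epsilon$.

By Lemma 1(b), $\langle r,w'\rangle/\|w'\|\le\sqrt{I^*(\alpha)}$. The triangle inequality for angles now gives

$$\arcsin\frac{\langle Y,w\rangle}{\sqrt v}=\frac\pi2-\angle(\hat r,w)\le\frac\pi2-\angle(\hat r,w')+\angle(w,w')\le\arcsin\sqrt{I^*(\alpha)/v}+\arcsin\epsilon.$$

The supremum of $\langle Y,w\rangle$ over unit vectors $w\in\mathcal W_\beta$ is $\sqrt{\Lambda_\beta(q)}\ge\sqrt{I^*(\beta)}$. This proves (6). Section 5.1 proves that it is sharp.

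**(ii)** Keep each regression function $\mu_m$, and give every source the covariate law of source 1. The resulting table $J'$ lies in $\mathcal T_p$.

Fix $\alpha=(B,C)$, and put $Q_m(h,h')=\mathbb E^{(m)}\operatorname{Cov}^{(m)}(h,h'\mid X_B)$. Since $Q_m(h,h)=\min_g\mathbb E^{(m)}\{h-g(X_B)\}^2$, overlap gives $\kappa^{-1}Q_m\le Q_1\le\kappa Q_m$ as quadratic forms. Therefore

$$|(Q_1-Q_m)(h,h')|\le(\kappa-1)\{Q_m(h,h)\,Q_m(h',h')\}^{1/2}.$$

Fix $q$, and normalize $f\in L^2(X_C)$ by $\sum_mq_mQ_m(f,f)=1$. If no such $f$ exists, both importances vanish. Put

$$N=\sum_mq_mQ_m(\mu_m,f),\qquad N'=\sum_mq_mQ_1(\mu_m,f).$$

Then $|N|\le\sigma$, $|N'-N|\le(\kappa-1)\sigma$, and $Q_1(f,f)\in[\kappa^{-1},\kappa]$. It follows that

$$\Big|\frac{N'}{\sqrt{Q_1(f,f)}}-N\Big|\le\sqrt\kappa\,(\kappa-1)\sigma+(\sqrt\kappa-1)\sigma=(\kappa^{3/2}-1)\sigma.$$

By Lemma 1(b), the suprema over $f$ of the two terms on the left are the values of $\sqrt{\Lambda_\alpha(q)}$ in the two systems. Minimizing over $q$ completes the proof. ∎

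### A.6 Proof of Proposition 1

Use one source for each pair $(j,B)$, and put $n=p-1-|B|$. In this source, let the $X_k$ with $k\ne j$ be independent uniform signs. For a small $\delta>0$, let $X_j$ have conditional mean

$$h=\delta\Big(\sum_{k\in B}X_k-\sum_{k\notin B\cup\{j\}}X_k\Big)$$

given the others. Choose $c\ge0$ with $c^2\,\mathbb E\{1/\operatorname{Var}(X_j\mid X_B)\}=J(j\mid B)$, and put

$$Y=L\sum_{k\ne j}X_k+(c+L\delta n)\,\frac{X_j-h}{1-h^2}.$$

The last fraction has conditional covariance $1$ with $X_j$, given any $X_{B'}$ with $j\notin B'$. Hence

$$\operatorname{Cov}(Y,X_j\mid X_{B'})=L\delta\,(|B\setminus B'|+|B'\setminus B|-n)+c+L\delta n=c+L\delta\,|B\triangle B'|.$$

For $i\ne j$ and $i\notin B'$, the limit of $L^{-1}\operatorname{Cov}(Y,X_i\mid X_{B'})$ as $L\to\infty$ tends to $1$ as $\delta\to0$. Fix $\delta$ small enough that all these limits are positive. In this source, every conditional covariance except the one indexed by $(j,B)$ then tends to $+\infty$ with $L$, for every value of the conditioning variables.

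For the contrast $j\mid B$, we may write $f=\theta(X_B)X_j$, since functions of $X_B$ are absorbed by the adjustment. Its reward in any source is

$$\mathbb E\{2\theta\operatorname{Cov}(Y,X_j\mid X_B)-\theta^2\operatorname{Var}(X_j\mid X_B)\}.$$

In source $(j,B)$, the maximum is $J(j\mid B)$. It is attained at $\theta=c/\operatorname{Var}(X_j\mid X_B)$, which does not depend on $L$. If $c=0$, then $I^*(j\mid B)=0$. Otherwise $\theta>0$, and its reward in every other source tends to $+\infty$. One sufficiently large $L$ therefore gives $I^*(j\mid B)=J(j\mid B)$ for all pairs. ∎
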